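# Goal-Oriented Quantization: Quadratic Goals for Which No Periodic Codebook Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A goal-oriented quantizer selects one of $M$ decisions so as to nearly minimize a goal function $f(x;g)$. High resolution theory usually pictures the best codebook as locally a lattice. We show that this picture can fail when the optimal decision does not determine the Hessian of the goal. Consider the planar goal $|B(x-y)|^2$, where $y$ and the $2\times2$ matrix $B$ have independent standard Gaussian entries. We prove that local limits of its asymptotically optimal codebooks almost surely have no nonzero period. The same holds for smooth convex planar goals under density and moment assumptions and an explicit near-singularity condition on the Hessian. In dimension three, we give quadratic goals for which no locally periodic design is asymptotically optimal. Finally, we consider planar quadratic goals with a uniform optimal decision and an independent Hessian of condition number at most $T^2$. For these, the worst-case loss factor incurred by locally using $n$ translates of a lattice is of order $1+(\ln T)/n$. In the example attaining this order, a random codebook beats every locally lattice design once $T\ge41$.

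## I. Introduction

When a receiver uses a message only to take a decision, the quantizer should be judged by the cost of that decision. Zou, Zhang, Lasaulce, Saludjian and Poor [1] formalized this as goal-oriented quantization (GOQ). A parameter $g\in\mathbb R^p$ is quantized, a decision $x\in\mathbb R^d$ is taken, and the excess value of a goal $f(x;g)$ is called the optimality loss (OL). They obtained the optimal high resolution (HR) design for $d=p=1$. For vectors, they bounded the OL under Gersho's hypothesis [2], according to which most cells of a good quantizer resemble one tessellating polytope. They left the exact characterization open and noted that their eigenvalue lower bound vanishes when $p>d$.

A natural way to sharpen their analysis would be to find, for each goal, the right lattice or periodic arrangement of decisions. For squared error this works in the plane, where the hexagonal lattice is asymptotically optimal [3]. Optimal configurations remain locally hexagonal when the metric varies with position [4]. In dimension three, the body-centered cubic lattice is the best lattice [5] and is conjectured to be optimal; see [6] for recent work on local crystallization. This paper shows that for general goals the approach cannot reach the optimum, even when $d=2$ and the goal is quadratic in $x$.

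The difficulty comes from the case $p>d$. Parameters with the same optimal decision may then have different Hessians, and one codebook must serve all of them. Martinian, Wornell and Zamir [7] studied such distortion side information at the encoder, and suggested a fixed lattice with a variable partition. Zheng, Duni and Rao [8] derived HR bounds with encoder side information. In high dimension, a single codebook can be nearly optimal for all quadratic weightings [9], and a typical lattice is asymptotically optimal at high rate [10]. Within GOQ, Armstrong [11] showed that quadratic scheduling, whose Hessian is constant, reduces at high resolution to squared-error quantization of the optimal decision. To our knowledge, no earlier result excludes all periodic codebooks for a quadratic goal, or shows that lattices can lose an unbounded factor for such goals in a fixed dimension.

Several of our tools have predecessors. Describing minimizers by stationary local limits follows Sandier and Serfaty [12]. Our perturbation inequality is a finite-difference counterpart of the boundary term in Pollard's Hessian formula for $k$-means [13]. The empty corridors of a lattice also cause a logarithmic divergence in the periodic Lorentz gas [14]. Computing circle averages on a moduli space from a Laplacian is a standard device in Teichmüller dynamics [15].

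Sec. II defines local periodicity. Sec. III gives goals for which it is incompatible with asymptotic optimality. Sec. IV determines the worst-case order of the resulting loss in a planar quadratic model, and Sec. V concludes. The proofs are in the appendices.

## II. Problem Formulation

Let $g$ be a random element of $\mathcal G\subset\mathbb R^p$, and let $d\in\{2,3\}$. All functions are Borel, and $|\cdot|$ is the Euclidean norm. We assume the following throughout.

- **(A1)** Each $f(\cdot;g)$ is convex and $C^2$ on $\mathbb R^d$, with a minimum point $\chi(g)$. The map $\chi:\mathcal G\to\mathbb R^d$ is onto. The matrix $H=\frac12\nabla_x^2f(\chi(g);g)$ is almost surely (a.s.) positive definite.
- **(A2)** The optimal decision $Y=\chi(g)$ has a bounded density $\psi$. Units are chosen so that $\psi\le1$.
- **(A3)** For some $K=K(g)$ with $\mathbb E[K(1+|Y|^3)]<\infty$, we have $\nabla_x^2f(x;g)\preceq2KI$ for all $x$.

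We write $\nu_y$ for the conditional law of $H$ given $Y=y$.

**Definition II.1.** A codebook is a finite nonempty set $C\subset\mathbb R^d$. Its OL and the optimal OL are
$$
L(C)=\mathbb E\min_{c\in C}\,[f(c;g)-f(Y;g)],\qquad L_M^\star=\inf_{\#C\le M}L(C).
$$

A quantizer of [1] with representatives $z_m$ has codebook $\{\chi(z_m)\}$, and every codebook arises in this way. With unit normalizing factor, $L(C)$ is its OL under the best choice of regions. Our lower bounds therefore hold for arbitrary regions.

By Zador's theorem [16, Thm. 6.2], a law on $\mathbb R^d$ with a finite third moment has optimal mean squared error $O(M^{-2/d})$. Applying this to the law of $Y$ weighted by $K$ gives
$$
L_M^\star=O(M^{-2/d}).\tag{1}
$$
For $p>d$ we therefore work at this scale, rather than at the scale $M^{-2/p}$ of [1, Prop. IV.1].

To describe local structure, we give the closed subsets of $\mathbb R^d$ the Fell topology. In it, $A_k\to A$ means that every point of $A$ is a limit of points of $A_k$, and that every subsequential limit of points of $A_k$ belongs to $A$. This space is compact and metrizable.

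**Definition II.2.** A *design* is a sequence of codebooks with $\#C_M\le M$, indexed by infinitely many integers $M$. It has *local limit* $X$ if the random closed sets
$$
X_M=M^{1/d}(C_M-Y)
$$
converge in law to $X$. Its *excess loss* is
$$
\Delta=\liminf_M M^{2/d}\big(L(C_M)-L_M^\star\big).
$$
It is *asymptotically optimal* if $L(C_M)\le(1+o(1))L_M^\star$.

**Definition II.3.** A *period* of a set $X$ is a vector $v\ne0$ with $X+v=X$. A nonempty set is *$n$-periodic* if it is a union of at most $n$ translates of a full-rank lattice. It is *periodic* if this holds for some $n$.

By compactness, every design has a subsequence with a local limit. By (1), $\Delta>0$ implies $L(C_M)\ge(1+\gamma)L_M^\star$ for some $\gamma>0$ and all large $M$.

The lattice in a local limit may be random, so its shape, orientation and density may vary across the decision space. Lattice codebooks, their images under smooth companders, and designs assembled from finitely many such pieces all have $1$-periodic local limits.

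## III. Periodic Codebooks in the High Resolution Regime

### A. Two-dimensional decisions

In the plane, a single period is enough to rule out optimality.

**Proposition III.1.** *Let $d=2$ and assume (A1)–(A3). Suppose that, for almost every value $y$ of $Y$,*
$$
\int\frac{(\det H)^2}{(e^{\mathrm T}He)^3}\,\nu_y(\mathrm dH)=\infty\qquad\text{for every unit vector }e.\tag{2}
$$
*If the local limit of a design has a period with positive probability, then $\Delta>0$. Consequently, every subsequential local limit of an asymptotically optimal design a.s. has no period.*

*Proof.* See Appendix A. ∎

*Example 1.* Let $g=(y,B)\in\mathbb R^2\times\mathbb R^{2\times2}$ have six independent standard Gaussian entries, and let
$$
f(x;g)=|B(x-y)|^2.
$$
This is the output error of a two-input linear system whose gain $B$ and ideal input $y$ are known to the transmitter. Assumptions (A1)–(A3) hold with $\chi(g)=y$, $H=B^{\mathrm T}B$ and $K=\operatorname{tr}H$.

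Complete $e$ to an orthonormal basis $(e,e^\perp)$. The integrand in (2) is $b^2/a$, where $a=|Be|^2$ and $b$ is the squared distance from $Be^\perp$ to the line $\mathbb RBe$. These variables are independent, with laws $\chi_2^2$ and $\chi_1^2$ respectively. Since $\mathbb E[1/a]=\infty$, condition (2) holds.

The divergence is that of $\int|z|^{-2}\mathrm dz$ near the origin of the plane. It persists for any $B$, independent of $y$ and with finite second moment, whose density is bounded below near the zero matrix. This includes the identity matrix plus an arbitrarily small multiple of a standard Gaussian matrix.

For the Gaussian goal, the excess loss can be bounded explicitly.

**Proposition III.2.** *In Example 1 with standard Gaussian entries, suppose that the local limit has a period of length at most $R$ with probability at least $\alpha>0$, where $R\ge1$. Then*
$$
\Delta\ge\exp(-3\cdot10^6R^4/\alpha^3).
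$$

*Proof.* See Appendix A. ∎

This bound is very small, and we make no claim that it is sharp. Goals with large losses appear in Sec. IV.

Both proofs move the rescaled codewords independently by a distance of order $\varepsilon$. With the old regions, this costs $O(\varepsilon^2)$. The encoder then recovers some loss by switching between codewords that were almost tied. If $B$ nearly annihilates a period, neighbors along a row are almost tied even though their loss is not small. For Gaussian $B$, the resulting gain is at least of order $\varepsilon^2\ln(1/\varepsilon)$, which exceeds the cost.

Some hypothesis such as (2) is needed, since the hexagonal lattice is asymptotically optimal for squared error and uniform $Y$.

### B. Three-dimensional decisions

In dimension three we obtain a divergence by adding the contributions of many periods.

**Proposition III.3.** *Let $d=3$, and let $Y$ have a bounded density and a finite third moment. Let $u$ be uniform on the unit sphere, and let $\sigma\in(0,1]$ satisfy $\mathbb E\ln(1/\sigma)=\infty$. Assume that $Y,u,\sigma$ are independent, and set*
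$$
f(x;y,u,\sigma)=|x-y|^2-(1-\sigma^2)\big(u^{\mathrm T}(x-y)\big)^2.
$$
*If the local limit of a design is periodic with positive probability, then $\Delta>0$.*

*Proof.* See Appendix B. ∎

One may take $\sigma=\exp(-1/s)$ with $s$ uniform on $(0,1)$. One may also mix this law with an atom at $\sigma=1$. The goal is then ordinary squared error with probability as close to one as desired.

## IV. The Price of Periodicity under Bounded Conditioning

Condition (2) requires the condition number of $H$ to be unbounded. We now bound the condition number and ask how much periodicity can cost.

In this section $d=2$, $Y$ is uniform on $[0,1]^2$, and
$$
f(x;g)=(x-Y)^{\mathrm T}H(x-Y).
$$
The matrix $H$ is positive definite and independent of $Y$, and its condition number is at most $T^2$, where $T\ge1$. We normalize $\mathbb E\sqrt{\det H}=1$.

Let $\Theta_n$ be the infimum of $\liminf_M ML(C_M)$ over designs whose local limit is a.s. $n$-periodic. Put
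$$
\beta_T=\frac1{4\pi}\ln\frac{(T+1)^2}{4T}.
$$

*Example 2.* Let $H$ have eigenvalues $T$ and $1/T$, with a uniformly distributed principal direction. The parameter consists of $Y$ and one angle, so $p=3$.

**Proposition IV.1.** *For every goal of this section and every $n\ge1$,*
$$
\frac1{2\pi}\le ML_M^\star\le\frac1\pi+o(1),\qquad \Theta_n\le3+\frac{27\beta_T}{n}.\tag{3}
$$
*For Example 2,*
$$
\Theta_n\ge\max\Big\{\frac1{2\pi},\frac{\beta_T}{n}\Big\}\tag{4}
$$
*and*
$$
0.13+\beta_T\le\Theta_1\le0.2+\beta_T+\frac{\ln(2+20\beta_T)}{4\pi}.\tag{5}
$$

*Proof.* See Appendix C. ∎

The bounds on $L_M^\star$ are Zador's sphere and random coding bounds [17], applied for each $H$. The bounds on $\Theta_n$ are the contribution here.

By (3) and (4), the worst-case ratio of the $n$-periodic OL to the optimal OL is $1+(\ln T)/n$, up to absolute constant factors. Thus a number of points per period of order $\ln T$ is necessary and sufficient to guarantee a constant factor.

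For Example 2, (5) gives $\Theta_1\sim(\ln T)/(4\pi)$ as $T\to\infty$. It also gives $\pi\Theta_1\ge\frac14\ln T$, so every locally lattice design loses at least this factor against independently drawn codewords. Since $0.13+\beta_{41}>1/\pi$, random codewords are strictly better for all $T\ge41$.

## V. Conclusion

The vector bounds of [1] cannot be made exact for general goals by optimizing over lattices or periodic arrangements. For planar Gaussian least squares, asymptotically optimal codebooks have no translation symmetry in the local limit. Among planar quadratic goals with bounded conditioning, the price of a lattice can grow logarithmically with the condition number. These results concern a Hessian that remains random given the optimal decision, and they do not affect Gersho's conjecture for ordinary squared error.

We have not identified the optimal local limit in Example 1. It also remains open whether all periodic designs can be suboptimal when the condition number is bounded, and whether the results extend to quadratic goals with $d\ge4$.

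## Appendix A: Proofs of Propositions III.1 and III.2

The first three subsections apply to both $d=2$ and $d=3$.

### A. Properties of local limits

Fix a design with local limit $X$. Each lower bound to be proved concerns a lower limit in $M$. We pass to a subsequence attaining that limit, and then to one along which $(Y,H,K,X_M)$ converges in law. Denote the limit by $(Y,H,K,X)$.

Let $\mathcal B_\rho$ be the ball of radius $\rho$ about the origin. For a nonnegative measurable function $V(X,H)$, define
$$
\langle V\rangle(X,H)=\liminf_{\rho\to\infty,\ \rho\in\mathbb N}\ \frac1{\operatorname{vol}\mathcal B_\rho}\int_{\mathcal B_\rho}V(X-z,H)\,\mathrm dz.
$$

**Lemma A.1.**

1. *The conditional law of $H$ given $(Y,X)$ is $\nu_Y$.*
2. *The set $X$ is a.s. locally finite. Its density $\lambda=\lim_{\rho\to\infty}\#(X\cap\mathcal B_\rho)/\operatorname{vol}\mathcal B_\rho$ exists a.s., and $\mathbb E\lambda\le1$.*
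3. *For every $V$ as above, $\mathbb EV\ge\mathbb E\langle V\rangle$.*

*Proof.* Let $\varphi,\zeta$ be bounded and continuous, and put $\bar\zeta(y)=\int\zeta\,\mathrm d\nu_y$. Since $X_M$ is a function of $Y$,
$$
\mathbb E\big[\varphi(Y,X_M)(\zeta(H)-\bar\zeta(Y))\big]=0.
$$
Approximate $\bar\zeta$ in $L^1(\psi)$ by bounded continuous functions. The error is uniform in $M$, so the identity passes to the limit. This proves 1).

For fixed $z$, the pair $(Y+M^{-1/d}z,X_M-z)$ is the image of $Y+M^{-1/d}z$ under the map that sends $Y$ to $(Y,X_M)$. The total variation distance between the two pairs is therefore at most $\|\psi(\cdot-M^{-1/d}z)-\psi\|_1$, which tends to zero. Together with 1), this shows that $(X-z,H)$ has the law of $(X,H)$. Fubini's theorem and Fatou's lemma give 3).

For an open set $U$, (A2) gives $\mathbb E\#(X_M\cap U)\le\operatorname{vol}U$. The count is lower semicontinuous, so the same bound holds for $X$. Thus $X$ is a stationary point process of intensity at most one. By the ergodic theorem for such processes [18, Sec. 12.2], its normalized counts in balls converge a.s. and in $L^1$. This proves 2). ∎

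### B. Perturbing the codewords

Put $q(z)=z^{\mathrm T}Hz$ and $D(X,H)=\min_{c\in X}q(c)$, with $D=\infty$ for empty $X$. Call $c\in X$ *$\varepsilon$-tied* if some $c'\in X\setminus\{c\}$ satisfies
$$
\max\{q(c),q(c')\}\le D(X,H)+\varepsilon\|Hc\|_\infty.
$$
There are finitely many such points. Let $W_\varepsilon(X,H)$ be the largest value of $\|Hc\|_\infty$ among them, or zero if there are none.

**Lemma A.2.** *We have*
$$
\liminf_M M^{2/d}L(C_M)\ge\mathbb ED.\tag{6}
$$
*If $X$ is a.s. nonempty, then for every $\varepsilon>0$,*
$$
\Delta\ge\frac\varepsilon2\,\mathbb EW_\varepsilon-d\varepsilon^2\,\mathbb EK.\tag{7}
$$

*Proof.* The functions
$$
F_M(z)=M^{2/d}\big[f(Y+M^{-1/d}z;g)-f(Y;g)\big]
$$
converge locally uniformly to $q$. Hence $(K,F_M,X_M)$ converges in law to $(K,q,X)$. By Skorokhod's representation theorem, we may use copies that converge a.s.

Each $F_M$ is convex and vanishes at zero, and $q$ is positive definite. So a.s. there is $\kappa>0$ such that $F_M(z)\ge\kappa|z|$ for all $|z|\ge1$ and all large $M$. It follows that $\min_{X_M}F_M\to D$. If $X$ is nonempty, the minimizers stay bounded and their cluster points minimize $q$ on $X$. Fatou's lemma gives (6).

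Give each codeword an independent uniform vector $\xi_c\in\{-1,1\}^d$, and define
$$
G_M=\min_{c\in X_M}F_M(c)+d\varepsilon^2K-\mathbb E_\xi\min_{c\in X_M}F_M(c+\varepsilon\xi_c).
$$
Every perturbed codebook has at most $M$ points and hence OL at least $L_M^\star$. Therefore
$$
\mathbb EG_M\le M^{2/d}\big(L(C_M)-L_M^\star\big)+d\varepsilon^2\mathbb EK.\tag{8}
$$
By (A3), $\mathbb E_\xi F_M(c+\varepsilon\xi_c)\le F_M(c)+d\varepsilon^2K$. Thus $G_M\ge0$. Moreover, if $c_1^M$ is a minimizer and $c_2^M$ is another point of $X_M$, the identity $\min\{A,A'\}=A-(A-A')^+$ gives
$$
G_M\ge\mathbb E_{\xi,\xi'}\big[F_M(c_1^M+\varepsilon\xi)-F_M(c_2^M+\varepsilon\xi')\big]^+,\tag{9}
$$
where $\xi,\xi'$ are independent sign vectors.

Fix an outcome with $W_\varepsilon>0$, attained at $c$ with partner $c'$. Take a subsequence attaining $\liminf G_M$ along which $c_1^M\to c_1$. Set $c_2=c'$ if $c_1=c$, and $c_2=c$ otherwise. Then
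$$
c_1\ne c_2,\qquad c\in\{c_1,c_2\},\qquad q(c_1)-q(c_2)\ge-\varepsilon W_\varepsilon.
$$
Choosing $c_2^M\to c_2$ in (9), we obtain
$$
\liminf_M G_M\ge\mathbb E_{\xi,\xi'}\big[q(c_1+\varepsilon\xi)-q(c_2+\varepsilon\xi')\big]^+.
$$
Condition on the one sign that perturbs $c$ in a coordinate where $Hc$ is largest in absolute value. The conditional mean of the bracket is $q(c_1)-q(c_2)\pm2\varepsilon W_\varepsilon$, because both quadratic terms have conditional mean $\varepsilon^2\operatorname{tr}H$. Jensen's inequality gives $\liminf G_M\ge\varepsilon W_\varepsilon/2$. Fatou's lemma and (8) now prove (7). ∎

If $X$ is empty with positive probability, then (1) and (6) give $\Delta=\infty$. We assume from now on that $X$ is a.s. nonempty.

### C. A period creates ties

For a unit vector $e$, write $H$ in an orthonormal basis beginning with $e$, and define
$$
H=\begin{pmatrix}a&h^{\mathrm T}\\h&H'\end{pmatrix},\qquad S=H'-\frac{hh^{\mathrm T}}a.
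$$
Let $b>0$ be the smallest eigenvalue of $S$. Put $\omega=2$ if $d=2$, and $\omega=\pi$ if $d=3$.

**Lemma A.3.** *Let $X$ be a nonempty locally finite set with density $\lambda$ and period $\ell e$, where $\ell>0$. Suppose that $\delta>0$ satisfies*
$$
\omega\lambda\ell\delta^{d-1}\le\tfrac12,\qquad 2\ell|h|\le b\delta.\tag{10}
$$
*Then*
$$
\langle W_\varepsilon\rangle\ge\frac{b\delta}8\min\Big\{1,\frac{\varepsilon b\delta}{5a\ell^2}\Big\}.\tag{11}
$$

*Proof.* Write each point as $c=(c_\parallel,c_\perp)$ in the chosen basis. Suppose first that $|c_\perp|\ge\delta$ for every $c\in X$. With $s_c=c_\parallel+h^{\mathrm T}c_\perp/a$, we have
$$
q(c-se)=a(s_c-s)^2+c_\perp^{\mathrm T}Sc_\perp,\qquad \big(H(c-se)\big)_\perp=(s_c-s)h+Sc_\perp.
$$
The function $J(s)=\min_{c\in X}q(c-se)$ has period $\ell$. Locally it is the minimum of finitely many parabolas. Any minimizer $c$ at $s$ satisfies $|s_c-s|\le\ell/2$, since $c\pm\ell e\in X$. Hence $J$ is $a\ell$-Lipschitz.

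Let $s^*$ be a maximum point of $J$. There are two distinct minimizers at $s^*$, since otherwise $J$ would be a strictly convex parabola near $s^*$. If $r=|s-s^*|\le\ell/2$, each of these two points $c$ satisfies
$$
q(c-se)\le J(s^*)+a\ell r+ar^2\le J(s)+\tfrac52a\ell r.
$$
Each also has $|s_c-s|\le\ell$, so
$$
\|H(c-se)\|_\infty\ge\tfrac12|H(c-se)|\ge\tfrac12(b\delta-\ell|h|)\ge b\delta/4.
$$
Consequently $W_\varepsilon(X-se,H)\ge b\delta/4$ whenever $r\le\min\{\ell/2,\ \varepsilon b\delta/(10a\ell)\}$. This gives
$$
\frac1\ell\int_0^\ell W_\varepsilon(X-se,H)\,\mathrm ds\ge\frac{b\delta}4\min\Big\{1,\frac{\varepsilon b\delta}{5a\ell^2}\Big\}.\tag{12}
$$

For general $X$, (12) applies to $X-z$ whenever $z$ is at distance at least $\delta$ from $X+\mathbb Re$. The remaining points $z$ are covered by cylinders of length $\ell$ and radius $\delta$ centered at the points of $X$. By (10), they have upper density at most $1/2$.

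Integrate (12) over the admissible $z\in\mathcal B_\rho$. The resulting left side is at most $\int_{\mathcal B_{\rho+\ell}}W_\varepsilon(X-z,H)\,\mathrm dz$. Dividing by the volume and letting $\rho\to\infty$ proves (11). ∎

### D. Proof of Proposition III.1

Fix $(Y,X)$ such that $X$ has a period $\ell e$. Outside a null set, $\lambda$ is finite, (2) holds for $\nu_Y$, and $\operatorname{tr}H$ is $\nu_Y$-integrable. Choose $\delta>0$ with $4\lambda\ell\delta\le1$. By Lemma A.3,
$$
\liminf_{\varepsilon\to0}\frac{\langle W_\varepsilon\rangle}{\varepsilon}\ge\frac{\delta^2}{40\ell^2}\,\frac{b^2}a\,\mathbf 1\{2\ell|h|\le b\delta\}.\tag{13}
$$
Here $b=\det H/a$, so (2) says that $b^2/a$ has infinite $\nu_Y$-integral. Where the indicator vanishes,
$$
\frac{b^2}a\le\frac{4\ell^2}{\delta^2}\,\frac{h^2}a\le\frac{4\ell^2}{\delta^2}\operatorname{tr}H,
$$
which is integrable. The right side of (13) therefore has infinite $\nu_Y$-integral.

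This holds for a set of pairs $(Y,X)$ of positive probability. Lemma A.1 and Fatou's lemma give $\mathbb EW_\varepsilon/\varepsilon\to\infty$ as $\varepsilon\to0$. The right side of (7) is then positive for small $\varepsilon$, so $\Delta>0$. The last assertion follows because, by (1), every subsequence of an asymptotically optimal design has $\Delta=0$. ∎

### E. Proof of Proposition III.2

By Markov's inequality, with probability at least $\alpha/2$ the set $X$ has both a period $\ell e$ with $\ell\le R$ and density $\lambda\le2/\alpha$. Fix such an $X$. The choice $\delta=\alpha/(8R)$ satisfies the first condition in (10).

By Lemma A.1, $H$ is independent of $X$. Resolving $Be^\perp$ along and across $Be$ gives $h=\sqrt a\,N_1$ and $b=N_2^2$. Here $a,N_1,N_2$ are independent, the $N_i$ are standard Gaussian, and $a$ has density $\frac12\exp(-a/2)$.

The event $|N_1|\le1\le|N_2|$ has probability greater than $1/5$. Let $\varepsilon<\delta$, and suppose that this event occurs and that
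$$
\frac{\varepsilon\delta}{5R^2}\le a\le\frac{\delta^2}{4R^2}.
$$
Then (10) holds, and (11) gives $\langle W_\varepsilon\rangle\ge\varepsilon\delta^2/(40aR^2)$. The density of $a$ exceeds $2/5$ on this interval. Hence
$$
\mathbb EW_\varepsilon\ge\frac\alpha2\cdot\frac15\cdot\frac25\cdot\frac{\varepsilon\delta^2}{40R^2}\ln\frac{5\delta}{4\varepsilon}\ge\frac{\alpha^3\varepsilon}{64000R^4}\ln\frac\delta\varepsilon.
$$
Since $\mathbb EK=4$, inequality (7) yields
$$
\Delta\ge\varepsilon^2\Big(\frac{\alpha^3}{128000R^4}\ln\frac\delta\varepsilon-8\Big).
$$
Taking $\varepsilon=\delta\exp(-9\cdot128000R^4/\alpha^3)$ gives $\Delta\ge\varepsilon^2\ge\exp(-3\cdot10^6R^4/\alpha^3)$. ∎

## Appendix B: Proof of Proposition III.3

Assumptions (A1)–(A3) hold with $H=I-(1-\sigma^2)uu^{\mathrm T}$ and $K=1$. By Lemma A.1, $H$ is independent of $X$. Fix a periodic realization of $X$, with lattice $\Gamma$ and density $\lambda>0$. Constants below may depend on this realization.

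Fix $\sigma$. For each pair $\pm v$ of primitive vectors of $\Gamma$ with $|v|\le\sigma^{-1/3}$, let
$$
A_v=\{u:\ \sin\angle(u,v)\le\sigma\}.
$$
This event has probability $1-\sqrt{1-\sigma^2}\ge\sigma^2/2$.

Cross products of vectors of $\Gamma$ lie in a lattice. Nonparallel vectors $v,v'$ in the given range therefore satisfy $\sin\angle(v,v')\ge c_\Gamma\sigma^{2/3}$ for some $c_\Gamma>0$. If $A_v$ and $A_{v'}$ met, this sine would be at most $2\sigma$. Thus the events $A_v$ are disjoint for small $\sigma$.

Write $v=\ell e$. On $A_v$,
$$
a=\sigma^2+(1-\sigma^2)\sin^2\angle(u,v)\le2\sigma^2,\qquad |h|\le\sigma.
$$
Also $S\preceq I$ and $\det S=\sigma^2/a\ge1/2$, so $b\ge1/2$.

Take $\delta=(2\pi\lambda\ell)^{-1/2}$. Since $\sigma\ell^{3/2}\le\sigma^{1/2}$, both conditions in (10) hold for small $\sigma$, uniformly in $v$. On $A_v$, Lemma A.3 gives
$$
Z:=\liminf_{k\to\infty}k\langle W_{1/k}\rangle\ge\frac{b^2\delta^2}{40a\ell^2}\ge\frac1{640\pi\lambda\sigma^2|v|^3}.
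$$
The sum of $|v|^{-3}$ over nonzero $v\in\Gamma$ with $|v|\le N$ is at least a positive multiple of $\ln N$ for large $N$. It is at most $\sum_{j\ge1}j^{-3}$ times the corresponding sum over primitive vectors. Summing over the disjoint events $A_v$, we obtain
$$
\mathbb E_uZ\ge c_X\ln(1/\sigma)\qquad\text{for }\sigma<\sigma_X,
$$
with $c_X,\sigma_X>0$. The expectation over $\sigma$ is infinite.

Since $X$ is periodic with positive probability, Lemma A.1 and Fatou's lemma give $k\,\mathbb EW_{1/k}\to\infty$. By (7), $\Delta>0$. ∎

## Appendix C: Proof of Proposition IV.1

### A. Unrestricted codebooks

The loss is homogeneous in $H$. It suffices to prove bounds that are uniform over matrices with determinant one and condition number at most $T^2$, and then average with weight $\sqrt{\det H}$.

For such a matrix, the ellipse $\{q\le t/M\}$ has area $\pi t/M$. Every codebook with at most $M$ points therefore satisfies
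$$
\mathbb P\big(M\min_cq(c-Y)>t\big)\ge1-\pi t.
$$
Integration gives the lower bound $1/(2\pi)$.

For the upper bound, draw $M$ independent uniform points from $[-r,1+r]^2$. When $t\le Mr^2/T$, the ellipse centered at $Y$ lies in this square, and the same probability is at most $\exp(-\pi t/(1+2r)^2)$. The rescaled loss is always $O(M)$, so larger $t$ contribute $o(1)$. The expected rescaled loss is thus at most $(1+2r)^2/\pi+o(1)$. Now let $r\to0$.

### B. An exact average over orientations

For a planar lattice $\Gamma$, let $m(\Gamma)$ be its covolume divided by the squared length of a shortest nonzero vector. Then $m\ge\sqrt3/2$. After rotation and scaling, $\Gamma=\mathbb Z+\tau\mathbb Z\subset\mathbb C$ with $\operatorname{Im}\tau=m$.

Dedekind's function
$$
\eta(\tau)=\exp(\pi i\tau/12)\prod_{k\ge1}\big(1-\exp(2\pi ik\tau)\big)
$$
is holomorphic and has no zeros in the upper half-plane. The quantity $\operatorname{Im}\tau\,|\eta(\tau)|^4$ is invariant under $\mathrm{SL}_2(\mathbb Z)$ [19, Ch. 3]. Hence
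$$
\Phi(\Gamma)=-\frac1{4\pi}\ln\big(\operatorname{Im}\tau\,|\eta(\tau)|^4\big)
$$
may be computed from any positively oriented basis of $\Gamma$. With $\varrho=\exp(-\pi\sqrt3)$, the product formula gives
$$
\Big|\Phi-\frac m{12}+\frac{\ln m}{4\pi}\Big|\le\frac{\varrho}{\pi(1-\varrho)^2}<0.0014.\tag{14}
$$
We will use three consequences:
$$
\Phi\ge0.08,\qquad \frac m{20}\le\Phi\le\frac m{12}+0.013,\qquad \max\Big\{\frac m{12},\frac1{2\pi}\Big\}\ge\Phi+0.05.\tag{15}
$$
For the first, the convex function $m/12-(\ln m)/(4\pi)$ has its minimum at $m=3/\pi$, where it exceeds $0.083$. The second follows from $\ln m\le m\exp(-1)$ and $m\ge\sqrt3/2$. For the third, $\max\{m/12,1/(2\pi)\}$ exceeds that convex function by at least $\ln(6/\pi)/(4\pi)>0.0514$. This is immediate for $m\ge6/\pi$, and it follows on $[\sqrt3/2,6/\pi]$ by convexity and checking the endpoints.

**Lemma C.1.** *For $H$ as in Example 2 and every lattice $\Gamma$,*
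$$
\mathbb E\,\Phi(H^{1/2}\Gamma)=\Phi(\Gamma)+\beta_T.
$$

*Proof.* By rotation invariance and scaling, take $\Gamma=\mathbb Z+\tau\mathbb Z$. The map $H^{1/2}$ is a positive multiple of $z\mapsto z+\mu\bar z$, where $\mu$ is uniform on the circle of radius $(T-1)/(T+1)$. The image lattice has parameter
$$
\tau(\mu)=\frac{\tau+\mu\bar\tau}{1+\mu},\qquad \operatorname{Im}\tau(\mu)=\frac{1-|\mu|^2}{|1+\mu|^2}\operatorname{Im}\tau.
$$
Both $\ln|\eta(\tau(\mu))|$ and $\ln|1+\mu|$ are harmonic for $|\mu|<1$. By the mean value property, the average of $\Phi$ is
$$
\Phi(\Gamma)-\frac1{4\pi}\ln(1-|\mu|^2)=\Phi(\Gamma)+\beta_T.\qquad∎
$$

### C. Lower bounds

For a periodic set $P$ of density one, let $\mathcal E(P)$ be the spatial mean of the squared distance to $P$. When $\det H=1$, we have $\langle D\rangle(P,H)=\mathcal E(H^{1/2}P)$.

Suppose that $P$ consists of $k\le n$ distinct translates of $\Gamma$, so that $\Gamma$ has covolume $k$. Each translate lies on lines parallel to a shortest vector and spaced $\sqrt{km}$ apart. The mean squared distance to $k$ such families of lines is smallest when all gaps are equal, and is then $m/(12k)$. Together with the area bound of Subsection A, this gives
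$$
\mathcal E(P)\ge\max\Big\{\frac1{2\pi},\frac{m(\Gamma)}{12n}\Big\}.
$$
Apply this to $H^{1/2}P$ in Example 2. By (15) and Lemma C.1,
$$
\mathbb E_H\,\mathcal E(H^{1/2}P)\ge\frac{0.08+\beta_T-0.013}{n}\ge\frac{\beta_T}n.
$$
When $n=1$, the last inequality in (15) gives the stronger bound $0.05+0.08+\beta_T$.

For a set of density $\lambda$, these bounds are multiplied by $1/\lambda$. In a local limit, $H$ is independent of $X$, and $\mathbb E[1/\lambda]\ge1$ by Lemma A.1 and Jensen's inequality. Inequality (6) and $\mathbb ED\ge\mathbb E\langle D\rangle$ now prove (4) and the lower bound in (5).

### D. Upper bounds

Let $\Gamma$ be a uniformly rotated copy of $\sqrt n\,\mathbb Z^2$. Let $P$ be the union of $n$ independent uniform translates of $\Gamma$.

Fix $H$ with determinant one and condition number at most $T^2$, and put $m=m(H^{1/2}\Gamma)$. Rotating $\Gamma$ is equivalent to rotating $H$, and $\beta_T$ increases with $T$. By (14), $\Phi(\mathbb Z^2)<0.085$. Lemma C.1 and (15) therefore give
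$$
\mathbb E\,\Phi(H^{1/2}\Gamma)\le0.085+\beta_T,\qquad \mathbb Em\le1.7+20\beta_T.\tag{16}
$$

The lattice $H^{1/2}\Gamma$ has a rectangular fundamental domain with sides $\sqrt{n/m}$ and $\sqrt{nm}$. Its longer side $A$ satisfies $A^2\le4nm/3$. Center this rectangle at any point. Given $\Gamma$, it contains $n$ independent uniform points of $H^{1/2}P$. Let $Z$ be their least distance from the center, in the maximum norm along the axes of the rectangle. Then
$$
\mathbb P(Z>s\mid\Gamma)\le\exp(-4s^2)+\exp(-2ns/A).
$$
Integration gives
$$
\mathbb E\big[\mathcal E(H^{1/2}P)\mid\Gamma\big]\le2\,\mathbb E[Z^2\mid\Gamma]\le\frac12+\frac{A^2}{n^2}\le\frac12+\frac{4m}{3n}.
$$
By (16), the unconditional expectation is at most $3+27\beta_T/n$.

For $n=1$, using these rectangles as cells gives $\mathcal E(H^{1/2}P)\le(m+1/m)/12$. By (14), (16) and Jensen's inequality, its expectation is at most
$$
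0.085+\beta_T+0.0014+\frac1{6\sqrt3}+\frac{\ln\mathbb Em}{4\pi}\le0.2+\beta_T+\frac{\ln(2+20\beta_T)}{4\pi}.
$$

Average either bound over $H$ with weight $\sqrt{\det H}$, and choose a realization of $P$ that does no worse than the mean. Let $r$ be $T$ times its covering radius. For every admissible $H$, the best point of $P$ for a given location lies within distance $r$ of that location.

Let $C_M$ consist of the points of $s_MP$ within distance $rs_M$ of $[0,1]^2$, with $s_M=(1+o(1))M^{-1/2}$ chosen so that $\#C_M\le M$. The local limit of this design is a uniform translate of $P$, and $ML(C_M)\to\mathbb E_H\langle D\rangle(P,H)$. This proves the remaining bounds in (3) and (5). ∎
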